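\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\medskip\par}
\allowdisplaybreaks

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Hh}{\hat H}
\newcommand{\Gh}{\hat G}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\lv}[2]{\langle #1\rangle_{#2}}

\title{Secure Degrees of Freedom of the MIMO Wire-tap Channel with a Cooperative Jammer under Imperfect Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nafea and Yener determined the secure degrees of freedom (s.d.o.f.) of the multi-antenna wire-tap channel with a cooperative jammer when all channel gains are known exactly. We determine the s.d.o.f.\ when the transmitter and the jammer know the receiver's channel up to an error of order $P^{-\beta_r/2}$, and the eavesdropper's channel up to an error of order $P^{-\beta_e/2}$, where $P$ is the transmit power. The errors are independent and identically distributed over time, with bounded support and bounded density. The receiving terminals know the true gains, and secrecy is weak. For all numbers of antennas at the four terminals, all $(\beta_r,\beta_e)\in[0,1]^2$, and almost all nominal complex channel matrices, the s.d.o.f.\ is the maximum, over a three-dimensional polytope, of the minimum of three explicit linear functions. The case $\beta_r=\beta_e=1$ contains the Nafea--Yener theorem. Their value can always be attained with precise knowledge of only one of the two channels, and the antenna numbers decide which one. With $N$ antennas at every terminal, the s.d.o.f.\ is $\frac N2\min\{1,\beta_r+\beta_e\}$. The converse applies to all codes. The achievable scheme superposes three layers, between which the jammer transfers advance information about its jamming.
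\end{abstract}

\section{Introduction}\label{sec:intro}

The secrecy capacity of the wire-tap channel was found in \cite{wyner,ck}. In the single-antenna Gaussian case it stays bounded as the power grows. Cooperative jamming \cite{tekin} with structured signals removes this ceiling \cite{heyener}, and one jammer yields $\frac12$ secure degree of freedom (s.d.o.f.) for almost all gains \cite{xie}. The multi-antenna (MIMO) channel without a jammer is treated in \cite{khisti}. Nafea and Yener \cite{ny} settled the MIMO channel with a jammer. Suppose that the transmitter, receiver, eavesdropper and jammer have $N_t,N_r,N_e$ and $N_c$ antennas. Then \cite[Theorem 2]{ny}, written in one line, states that for almost all complex gains the s.d.o.f.\ is
\begin{equation}\label{eq:ny}
D^*=\min\Big\{N_t,\ N_r,\ [N_t+N_c-N_e]^+,\ \tfrac12\big(N_r+\big[N_t-N_e+[N_c-N_r]^+\big]^+\big)\Big\}.
\end{equation}
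Related work covers Gaussian precoding \cite{li}, two message-bearing transmitters \cite{mumac}, and unequal link strengths with single antennas \cite{chengeng}.

These results assume exact channel knowledge, and \cite{ny} lists the relaxation of this assumption as a future direction. Some extreme cases have been studied since. With single antennas, the s.d.o.f.\ survives the loss of the eavesdropper's gains, provided that the receiver's gains are known \cite{blind,mxu}. The closest earlier work is \cite{munocsi}. It considers fading with $N_t=N_r=N_c=N$, a known receiver channel and an unknown eavesdropper channel. It obtains the value $N-N_e/2$, with a general converse for $N_e\le N$ and a converse for linear schemes for $N\le N_e\le2N$. The aligned images method \cite{dj} gives converses under imprecise channel knowledge, and has been applied to secrecy in \cite{mxu,chan}.

In this paper each of the two channels is known to its own precision, measured by an exponent in $[0,1]$. The errors vary independently over time and have bounded densities. We find the s.d.o.f.\ for every pair of exponents, every antenna configuration and almost every nominal channel. The result contains \eqref{eq:ny}, and shows exactly which precisions suffice to attain it.

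The converse is built on Lemma \ref{lem:level}. For an arbitrary input distribution, this lemma finds a power level below which the output of an imprecisely known channel has full entropy. It also identifies the part of the input that this output reveals. Its proof starts from the collision estimate of \cite{dj}, and then selects a dominant scale, in the spirit of the dimension profiles of \cite{fh}. We apply it once at each receiving terminal.

The scheme uses several known devices: artificial noise \cite{goel}, alignment at the eavesdropper \cite{xie,ny}, alignment of jamming at the receiver \cite{blind,munocsi}, power levels matched to the channel precision \cite{yang}, and real streams over a complex channel \cite{cjw}. Its layers are coupled. The jammer uses spare dimensions in one layer to tell the receiver the jamming digits of another layer in the next channel use. This resembles the chaining of keys in \cite{chia}.

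Section \ref{sec:model} gives the model and Section \ref{sec:main} the result. Sections \ref{sec:conv} and \ref{sec:ach} prove the converse and achievability. Section \ref{sec:disc} discusses examples and limitations, and Section \ref{sec:con} concludes.

\section{Channel Model and Definitions}\label{sec:model}

Logarithms are to base $2$, $[x]^+=\max\{x,0\}$, and $\mathrm j=\sqrt{-1}$. The integer part $\lfloor\cdot\rfloor$ acts on the real and imaginary parts of each coordinate. Dimensions are complex unless stated otherwise.

Let $N_t,N_r,N_e\ge1$, $N_c\ge0$, and $m=N_t+N_c$. At channel use $i$, the transmitter sends $X_t(i)\in\C^{N_t}$ and the jammer sends $X_c(i)\in\C^{N_c}$. Let $S(i)\in\C^m$ be the stacked input. The receiver and the eavesdropper observe
\begin{equation}
Y_r(i)=H(i)S(i)+Z_r(i),\qquad Y_e(i)=G(i)S(i)+Z_e(i),
\end{equation}
where the noise vectors are independent and $\mathcal{CN}(0,I)$. The channel matrices are
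\begin{equation}
H(i)=\Hh+P^{-\beta_r/2}\tilde H(i),\qquad G(i)=\Gh+P^{-\beta_e/2}\tilde G(i),\qquad \beta_r,\beta_e\in[0,1].
\end{equation}
The nominal matrices $\Hh=[\Hh_t\ \Hh_c]\in\C^{N_r\times m}$ and $\Gh=[\Gh_t\ \Gh_c]\in\C^{N_e\times m}$ are fixed. We split $H(i)=[H_t(i)\ H_c(i)]$ in the same way.

The error sequences $\{\tilde H(i)\}$ and $\{\tilde G(i)\}$ are each independent and identically distributed (i.i.d.). They are independent of each other, of the message and inputs, and of the noise. The law of each error matrix does not depend on $P$, and has bounded support and a bounded joint density. \emph{When an exponent equals $1$, the corresponding error need not have a density, and may be zero.} Thus the static model of \cite{ny} is a special case of $\beta_r=\beta_e=1$.

The transmitter and the jammer know the nominal matrices, the exponents and the error laws. The receiver and the eavesdropper also know $\cF=\{H(i),G(i)\}_{i=1}^n$. The transmitter stochastically encodes a uniform message $W$ of rate $R_s$. The jammer's sequence is independent of $W$ and of the transmitter's sequence, and no terminals share a key. Each of the two inputs has average power at most $P$.

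A rate is achievable if the receiver's error probability and $\frac1nI(W;Y_e^n|\cF)$ both tend to zero as $n\to\infty$. This is weak secrecy, as in \cite{ny}. Let $C_s(P)$ be the supremum of achievable rates. The s.d.o.f.\ is
\begin{equation}
D_s(\beta_r,\beta_e)=\lim_{P\to\infty}\frac{C_s(P)}{\log P}.
\end{equation}
The existence of the limit is part of Theorem \ref{thm:main}.

\section{Main Result}\label{sec:main}

Define
\begin{align*}
s&=m-N_e, & a&=[N_t-N_e]^+, & b&=[N_c-N_e]^+,\\
N&=\min\{N_r,m\}, & M_t&=\min\{N_t,N\}, & M_c&=\min\{N_c,N\},\\
d&=\min\{M_t,[s]^+\}, & z&=\min\{N,2s-a-b\}, & \nu&=[M_t+M_c-s]^+.
\end{align*}
For $s>0$, the numbers $s$, $a$ and $b$ are the generic dimensions of the null spaces of $\Gh$, $\Gh_t$ and $\Gh_c$. For $\theta=(\theta_r,\theta_b,\theta_e)$, let
\begin{align}
B_1(\theta)&=d\,\theta_r+d\,\theta_b+d\,\theta_e,\\
B_2(\theta)&=\frac{N+M_t-\nu}{2}\,\theta_r+\frac{N-N_e+d}{2}\,\theta_b+\frac{z+\min\{N,a\}}{2}\,\theta_e,\\
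B_3(\theta)&=\min\Big\{N-\frac\nu2,\,s\Big\}\,\theta_r+(N-N_e)\,\theta_b+\frac{z+\min\{N,a+b\}}{2}\,\theta_e,
\end{align}
and let
\begin{equation}
\mathcal P=\{\theta\ge0:\ \theta_r\le\beta_r,\ \theta_e\le\beta_e,\ \theta_r+\theta_b+\theta_e\le1\}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider the model of Section \ref{sec:model} with any numbers of antennas. For Lebesgue-almost every $(\Hh,\Gh)$, the following holds for all $(\beta_r,\beta_e)\in[0,1]^2$ and all admissible error laws. If $s\le0$, then $D_s(\beta_r,\beta_e)=0$. If $s>0$, then
\begin{equation}\label{eq:main}
D_s(\beta_r,\beta_e)=\max_{\theta\in\mathcal P}\ \min\{B_1(\theta),B_2(\theta),B_3(\theta)\}.
\end{equation}
\end{theorem}
\begin{Proof}
See Sections \ref{sec:conv} and \ref{sec:ach}.
\end{Proof}

\begin{corollary}\label{cor:full}
Let $k=N_t-N_e+[N_c-N_r]^+$. Under the assumptions of Theorem \ref{thm:main}, $D_s(\beta_r,\beta_e)\le D^*$, with equality in each of the following cases:
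\begin{enumerate}
\item $k\ge0$ and $\beta_r=1$, for any $\beta_e$;
\item $k\le0$ or $N_c\le N_r$, and $\beta_e=1$, for any $\beta_r$;
\item $N_t\ge N_e$, $N_c\le N_r$, and $\beta_r+\beta_e\ge1$.
\end{enumerate}
In particular, $D^*=D_s(1,1)=\max\{D_s(1,0),D_s(0,1)\}$.
\end{corollary}
\begin{Proof}
See Appendix C.
\end{Proof}

{\bf Remark 1} The coordinates of $\theta$ are the widths, in power exponent, of three signal layers. The lowest is aligned at the receiver, the middle one is blind, and the highest is aligned at the eavesdropper.

{\bf Remark 2} The identity $D_s(1,1)=D^*$ with zero errors is \cite[Theorem 2]{ny}. Our proof does not use that theorem.

\section{Converse}\label{sec:conv}

We assume that $\Hh$, $\Gh$ and their four blocks have full rank. We also assume that the restriction of $\Gh$ to each of the subspaces
\begin{equation}\label{eq:generic}
\ker\Hh,\qquad \ker\Hh_t\times\ker\Hh_c,\qquad \C^{N_t}\times\ker\Hh_c
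\end{equation}
has full rank. These conditions hold almost everywhere.

Fix a large $P$ and put $q=\sqrt P$. For an achievable rate $R_s$, take a code whose Fano term and leakage are each at most $n$ bits. Constants in $O(\cdot)$ do not depend on $P$, $n$ or the code.

\subsection{The Power Levels of a Code}

In this section $X_t$, $X_c$ and $S$ denote the length-$n$ sequences of \emph{integer parts} of the inputs. Put $Y(i)=H(i)S(i)$ and $Z(i)=G(i)S(i)$. A \emph{level} is a sequence $\ell\in[0,1]^n$, possibly random. Operations on levels are coordinatewise. For a sequence $F$ of vectors, write
\[
\lv F\ell=\big(\lfloor q^{-\ell_i}F(i)\rfloor\big)_{i=1}^n,\qquad \overline\ell=\frac1n\sum_{i=1}^n\E\,\ell_i.
\]

The difference $Y_r^n-\lv Y0$ is the noise plus a bounded sequence. The Gaussian maximum entropy bound therefore gives $I(W;Y_r^n|\lv Y0,\cF)=O(n)$. Also, an integer sequence with bounded average second moment has entropy $O(n)$. This gives $H(\lv Z0|Y_e^n)=O(n)$ and $H(\lv S1)=O(n)$. Hence
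\begin{equation}\label{eq:discrete}
nR_s\le I(W;\lv Y0|\cF)+O(n),\qquad I(W;\lv Z0|\cF)=O(n).
\end{equation}

\begin{lemma}\label{lem:level}
Let $F(i)=\hat F+q^{-\alpha}\tilde F(i)\in\C^{N'\times m}$ be either of the two channel sequences, with $\alpha$ its exponent. Let $C$ be a discrete variable such that $(S,C)$ is independent of $\cF$. Suppose that $\lv S1$ and a level $\ell$ are functions of $C$. Then there is a level $u$, which is a function of $(S,C)$, with the following properties.
\begin{enumerate}
\item $\ell\le u\le\max\{\ell,1-\alpha\}$, and $u_i$ lies in a set of at most $1+\log q$ values determined by $\ell_i$.
\item With $\Omega=\big(\lv S{\min\{u+\alpha,1\}},\lv{\hat FS}u\big)$,
\[
H(\lv{FS}\ell\,|\,C,\cF)\ge H(\Omega|C,u)+nN'\,\overline{u-\ell}\,\log P-O(n\log\log P).
\]
\end{enumerate}
\end{lemma}
\begin{Proof}
See Appendix A.
\end{Proof}

Apply Lemma \ref{lem:level} first to the receiver, with $C=(W,\lv S1)$ and $\ell=0$. Call the resulting level $v$, and put
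\[
\Theta=\big(\lv S{\min\{v+\beta_r,1\}},\lv{\Hh S}v\big).
\]
Apply it next to the eavesdropper, with $C=(v,\lv S1)$ and $\ell=v$. Call the resulting level $u$, and put
\[
\tau=\min\{u+\beta_e,1\},\qquad \Omega=\big(\lv S\tau,\lv{\Gh S}u\big).
\]
Define $g=\min\{v+\beta_r,\tau\}$, $p=\min\{g,u\}$ and $w=\max\{g,u\}$. Then $v\le p\le u\le w\le\tau$. The four intervals between these levels have average widths
\begin{equation}\label{eq:widths}
\theta_r=\overline{p-v},\qquad\theta_b=\overline{u-p},\qquad\theta_f=\overline{w-u},\qquad\theta_e=\overline{\tau-w}.
\end{equation}
We write $\theta=(\theta_r,\theta_b,\theta_e)$. The width $\theta_f$ is eliminated in Section \ref{sec:obtain}.

The variable $T=(\lv S1,v,u)$ is a function of $(W,S)$ and has entropy $O(n\log\log P)$. Conditioning on it changes any entropy by at most this amount. Let $\sH$ and $\sI$ denote entropy and mutual information, further conditioned on $(T,\cF)$ and divided by $n\log P$. Let $R=R_s/\log P$. We write $\lesssim$ and $\approx$ for relations that hold up to $O(\log\log P/\log P)$.

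We use three elementary facts. In them, all levels are functions of $T$, and ``known'' means determined by the side information $C$ together with $(T,\cF)$.

\emph{(F1) Resolution.} We say that $C$ \emph{fixes $F$ to level $\ell$} if each $F(i)$ lies in a known ball of radius $O(q^{\ell_i})$. In that case $\sH(\lv F\ell|C)\approx0$.

\emph{(F2) Counting.} Let $\ell\le\ell'$. Suppose that each $F(i)$ lies within distance $\kappa_iq^{\ell_i}$ of a known affine subspace of dimension at most $\delta$, where $\kappa_i\ge1$ is known and $\E\log\kappa_i=O(1)$. Then
\[
\sH(\lv F\ell\,|\,\lv F{\ell'},C)\lesssim\delta\,\overline{\ell'-\ell}.
\]
Indeed, inside a cube of side $q^{\ell_i'}$, such a set meets at most $(2\kappa_i)^{O(1)}P^{\delta(\ell_i'-\ell_i)}$ grid cubes of side $q^{\ell_i}$. We apply (F2) to consecutive intervals of levels and add the results by the chain rule.

In most uses $\kappa_i$ is constant. The exception is the following. If $Z$ is fixed to level $\ell$, then $S(i)$ is close to a known translate of $\ker G(i)$, with $\kappa_i=O(1+1/\sigma_{\min}(G(i)))$. For $\beta_e>0$ this is bounded when $P$ is large. For $\beta_e=0$ we have $\E\log\kappa_i<\infty$, because the logarithm of the modulus of a nonzero minor is locally integrable.

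\emph{(F3) Independence.} If $C_t$ is a function of $(W,X_t,T,\cF)$ and $C_c$ is a function of $(X_c,T,\cF)$, then
\[
\sI(W,X_t;X_c|C_t,C_c)\le\sI(W,X_t;X_c)\approx0.
\]

\subsection{Consequences of Secrecy and Reliability}

Since $\tau\le u+\beta_e$, the variable $\Omega$ fixes $Z$ to level $u$. Lemma \ref{lem:level} and (F2) give
\[
\sH(\lv Zv)\gtrsim\sH(\Omega)+N_e(\theta_r+\theta_b),\qquad \sH(\lv Zv|\Omega)\lesssim N_e(\theta_r+\theta_b).
\]
Expanding $\sH(\lv Zv,\Omega)$ in both orders shows that $\sH(\Omega|\lv Zv)\approx0$ and that the second inequality is tight. Together with \eqref{eq:discrete}, this yields
\begin{equation}\label{eq:eve}
\sI(W;\Omega,\lv Zv)\approx0,\qquad \sH(\lv Zv|W,\Omega)\approx\sH(\lv Zv|\Omega)\approx N_e(\theta_r+\theta_b).
\end{equation}

At the receiver, Lemma \ref{lem:level} gives $\sH(\lv Y0|W)\gtrsim\sH(\Theta|W)+N_r\overline v$, while (F2) gives $\sH(\lv Y0)\lesssim\sH(\lv Yv)+N_r\overline v$. Since $\Theta$ fixes $Y$ to level $v$,
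\begin{equation}\label{eq:rec0}
R\lesssim\sH(\lv Yv)-\sH(\Theta|W)\approx\sI(W;\lv Yv)-\sH(\Theta|W,\lv Yv).
\end{equation}
If $\sI(W;C)\approx0$, we may condition both terms on the right on $C$. Therefore
\begin{equation}\label{eq:rec}
R\lesssim\sH(\lv Yv|C)-\sH(\Theta|W,C)\qquad\text{whenever }\sI(W;C)\approx0.
\end{equation}
Every $C$ used in \eqref{eq:rec} will contain $\lv S\tau$. We can thus take $\Theta=(\lv Sg,\lv{\Hh S}v)$ from now on.

Let $A=\lv{H_tX_t}v$, formed with the true matrices. The pair $(A,X_c)$ fixes $Y$ to level $v$. By \eqref{eq:rec0} and (F3),
\begin{equation}\label{eq:A}
R\lesssim\sI(W;A).
\end{equation}
Given $\lv Zv$, the vector $H_t(i)X_t(i)$ is close to a known translate of $[H_t(i)\ 0]\ker G(i)$. This subspace has dimension at most $d$. By \eqref{eq:eve}, \eqref{eq:A} and (F2),
\begin{equation}\label{eq:b1}
R\lesssim\sH(A|\Omega,\lv Zv)\lesssim d\,\overline{\tau-v}=B_1(\theta)+d\,\theta_f.
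\end{equation}

In particular, $R\lesssim d$. This proves the converse when $s\le0$. It also proves it when $s>0$ and $N_r\ge m$, since then the point $(0,1,0)$ shows that the right side of \eqref{eq:main} equals $d$. In the rest of this section, $s>0$ and $N_r=N$.

\subsection{The Entropy of the Jamming}

The projections of $\ker\Gh$ on $\C^{N_t}$ and $\C^{N_c}$ have dimensions $s-b$ and $s-a$. Let $\Pi$ be the orthogonal projection onto the complement of their product, and put
\[
\Gamma=\big(\lv S\tau,\lv{\Pi S}u\big).
\]
The matrix $\Pi$ is block diagonal, so $\Gamma$ has the form $(C_t,C_c)$ of (F3). Moreover, $\Pi$ vanishes on $\ker\Gh$, so $\Pi S$ is a fixed linear function of $\Gh S$. Thus $\sH(\Gamma|\Omega)\approx0$ and $\sI(W;\Gamma)\approx0$.

Given $\Gamma$, the input $S(i)$ lies within $O(q^{u_i})$ of a known affine subspace of dimension $2s-a-b$. Let $J=\sH(\Theta|W,\Gamma)$. Then \eqref{eq:rec} and (F2) give
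\begin{equation}\label{eq:II}
R\lesssim N(\theta_r+\theta_b)+z(\theta_f+\theta_e)-J.
\end{equation}

To bound $J$ from below, define
\[
\Xi=\lv{\Gh_cX_c}w,\qquad V=\lv{\Hh_cX_c}v,\qquad\Lambda=(\lv Sg,W,\Omega),
\]
and
\begin{gather*}
h=\sH(\Xi|\Gamma),\qquad J_0=\sH(\lv Sg|W,\Omega)-N_e\theta_b,\\
J_t=\sH(A|\Lambda),\qquad J_c=\sH(V|\Lambda),\qquad J_y=\sH(\lv{\Hh S}v|\Lambda).
\end{gather*}

\begin{lemma}\label{lem:jam}
We have $J_0\gtrsim0$, and
\begin{align}
J&\gtrsim h+N_e\theta_b+J_0+\max\{J_c,J_y\},\label{eq:j1}\\
J_0+J_c+\min\{J_t,J_y\}&\gtrsim\nu\,\theta_r,\label{eq:j2}\\
J_0+J_y&\gtrsim(N-s)\,\theta_r.\label{eq:j3}
\end{align}
\end{lemma}
\begin{Proof}
The variable $\Lambda$ fixes $Z$ to level $p=\min\{g,u\}$. Hence $\sH(\lv Zv|\Lambda)\lesssim N_e\theta_r$, and \eqref{eq:eve} gives $J_0\gtrsim0$.

Both $\lv Sg$ and $\Omega$ fix $\Gh S$ to level $w$. The chain rule, together with $\sH(\Gamma|\Omega)\approx0$, therefore gives
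\[
J\gtrsim\sH(\lv{\Gh S}w|W,\Gamma)+\sH(\lv Sg|W,\Omega)+\sH(\lv{\Hh S}v|\lv Sg,W,\Gamma).
\]
Condition the first term on $X_t$. It becomes $\sH(\Xi|W,\Gamma,X_t)$ up to a negligible error, and this is $\approx h$ by (F3). The second term equals $N_e\theta_b+J_0$. The third is $\gtrsim J_y$. Conditioning it on $X_t$ and using (F3) shows that it is also $\gtrsim\sH(V|\lv Sg,W,\Gamma)\gtrsim J_c$. This proves \eqref{eq:j1}.

Since $\lv Sv$ fixes $Z$ to level $v$, \eqref{eq:eve} implies
\begin{equation}\label{eq:sat}
J_0+\sH(\lv Sv|\Lambda)\gtrsim N_e\theta_r.
\end{equation}

For \eqref{eq:j2} we may assume $\nu>0$. Since $g\le v+\beta_r$, the variable $\Lambda$ fixes $(H_t-\Hh_t)X_t$ to level $v$. So, given $\Lambda$, either of the pairs $(V,A)$ and $(V,\lv{\Hh S}v)$ fixes both $\Hh_tX_t$ and $\Hh_cX_c$ to level $v$. The space $\ker\Hh_t\times\ker\Hh_c$ has dimension $m-M_t-M_c=N_e-\nu$, and $\Gh$ is injective on it by \eqref{eq:generic}. Hence $S$ is fixed to level $u$. It is also fixed to level $g$, and thus to level $p$. By (F2) on $[v,p]$,
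\[
\sH(\lv Sv|\Lambda)\lesssim J_c+\min\{J_t,J_y\}+(N_e-\nu)\theta_r.
\]
Combining this with \eqref{eq:sat} proves \eqref{eq:j2}.

For \eqref{eq:j3} we may assume $N>s$. Then $\Gh$ is injective on $\ker\Hh$, which has dimension $m-N<N_e$. The same argument gives $\sH(\lv Sv|\Lambda)\lesssim J_y+(m-N)\theta_r$, and \eqref{eq:sat} proves \eqref{eq:j3}.
\end{Proof}

\subsection{The Second and Third Bounds}

By \eqref{eq:eve} and \eqref{eq:A}, $R\lesssim\sI(W;A|\Omega,\lv Zp)$. Since $\Lambda$ fixes $Z$ to level $p$, we have $\sH(A|W,\Omega,\lv Zp)\gtrsim J_t$. Since $\sH(\Xi|\Omega)\lesssim h$, it follows that
\[
R\lesssim h+\sH(A|\Omega,\lv Zp,\Xi)-J_t.
\]
We bound the middle term by (F2). On $[v,p]$, the dimension is at most $M_t$. On $[p,w]$, it is at most $d$, as in \eqref{eq:b1}. On $[w,\tau]$, it is at most $\min\{N,a\}$, because $(\Omega,\Xi)$ fixes $\Gh_tX_t$ to level $w$. Thus
\[
R\lesssim h+M_t\theta_r+d(\theta_b+\theta_f)+\min\{N,a\}\theta_e-J_t.
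\]
Adding \eqref{eq:II} and applying \eqref{eq:j1} and \eqref{eq:j2}, we obtain
\begin{equation}\label{eq:b2}
R\lesssim B_2(\theta)+\tfrac12(z+d)\,\theta_f.
\end{equation}

Next take $C=\Omega$ in \eqref{eq:rec}. We have
\[
\sH(\Theta|W,\Omega)=N_e\theta_b+J_0+J_y,\qquad \sH(\lv Yv|\Omega)\lesssim h+\sH(\lv Yv|\Omega,\Xi).
\]
Given $(\Omega,\Xi)$, the input is within $O(q^{u_i})$ of a known translate of $\ker\Gh$. It is also within $O(q^{w_i})$ of a known translate of $\ker\Gh_t\times\ker\Gh_c$. By (F2),
\[
R\lesssim h+N(\theta_r+\theta_b)+\min\{N,s\}\theta_f+\min\{N,a+b\}\theta_e-N_e\theta_b-J_0-J_y.
\]
Add \eqref{eq:II} and apply \eqref{eq:j1}. By \eqref{eq:j2} and \eqref{eq:j3},
\[
2J_0+J_y+\max\{J_c,J_y\}\gtrsim\max\{\nu,2(N-s)\}\,\theta_r.
\]
We conclude that
\begin{equation}\label{eq:b3}
R\lesssim B_3(\theta)+\tfrac12\big(z+\min\{N,s\}\big)\,\theta_f.
\end{equation}

\subsection{Obtaining the Upper Bound}\label{sec:obtain}

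At each time,
\begin{equation}\label{eq:budget}
(p_i-v_i)+(w_i-u_i)=g_i-v_i\le\beta_r,\qquad (w_i-u_i)+(\tau_i-w_i)\le\beta_e,
\end{equation}
and at least one of $u_i-p_i$ and $w_i-u_i$ is zero. We now find $\theta'\in\mathcal P$ such that $R\lesssim B_j(\theta')$ for $j=1,2,3$.

{\bf Case 1: $\beta_r+\beta_e\le1$.}
Let $\theta'=(\theta_r+\theta_f,\ \theta_b,\ \theta_e+\theta_f)$. Consider the sum of these three widths at time $i$. If $w_i=u_i$, it is $\tau_i-v_i\le1$. Otherwise $u_i=p_i$, and the sum is at most $\beta_r+\beta_e\le1$ by \eqref{eq:budget}. Averaging gives $\theta'\in\mathcal P$.

The definition of $\nu$ implies
\[
N+M_t-\nu\ge d,\qquad\min\{2N-\nu,2s\}\ge\min\{N,s\}.
\]
So, in each of \eqref{eq:b1}, \eqref{eq:b2} and \eqref{eq:b3}, the coefficient of $\theta_f$ is at most the sum of the coefficients of $\theta_r$ and $\theta_e$. Hence $R\lesssim B_j(\theta')$ for all $j$.

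{\bf Case 2: $\beta_r+\beta_e>1$.}
Here $u\le\max\{v,1-\beta_e\}\le v+\beta_r$. Therefore $p=u$, $w=g$ and $\theta_b=0$. Let $k=s-M_c$, which agrees with the definition in Corollary \ref{cor:full}. Note that $M_t-\nu=\min\{M_t,k\}$. We claim that
\begin{equation}\label{eq:b2sharp}
R\lesssim B_2(\theta)+\tfrac12\big(z+[M_t-\nu]^+\big)\,\theta_f.
\end{equation}

For $\nu=0$, this follows from \eqref{eq:b2}. Let $\nu>0$. Then $M_t-\nu=k$ and $a\le[k]^+\le N$. By \eqref{eq:eve} and \eqref{eq:rec0},
\begin{align*}
R&\lesssim\sH(\lv Sv|\Omega,\lv Zv)\approx\sH(\lv Sv|\Omega)-N_e\theta_r\\
&\lesssim\sH(\lv{X_c}g,V|\Gamma)+\sH(\lv Sv|\Omega,\lv{X_c}g,V)-N_e\theta_r.
\end{align*}
By (F3), the first term is $\approx\sH(\Theta|W,\Gamma,X_t)\le J$. For the second term we apply (F2) with the following subspaces:
\begin{itemize}
\item on $[v,u]$, the space $\C^{N_t}\times\ker\Hh_c$, of dimension $k+N_e$;
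\item on $[u,g]$, its intersection with $\ker\Gh$, of dimension $[k]^+$;
\item on $[g,\tau]$, the space $\ker\Gh_t\times\{0\}$, of dimension $a$.
\end{itemize}
This gives $R\lesssim J+k\theta_r+[k]^+\theta_f+a\theta_e$. Adding \eqref{eq:II} proves \eqref{eq:b2sharp}.

If $M_t\ge\nu$, let $\theta'=(\theta_r+\theta_f,0,\theta_e)$. Otherwise let $\theta'=(\theta_r,0,\theta_e+\theta_f)$. By \eqref{eq:budget}, $\theta'\in\mathcal P$. By \eqref{eq:b1}, \eqref{eq:b2sharp} and $z\le N$, we have $R\lesssim\min\{B_1(\theta'),B_2(\theta')\}$.

It remains to check that $B_3\ge\min\{B_1,B_2\}$ when the middle coordinate is zero. The coefficient of $\theta_e$ is at least as large in $B_3$ as in $B_2$. The same is true of $\theta_r$ unless $2s<N+M_t-\nu$. In that event $2s<N+s-M_c$, so $N>s+M_c$ and $M_c=N_c$. Since $s-a\le N_c$, we get $a+b\le2s-a-b<N$. Both coefficients of $B_3$ then equal $s$, and $B_3\ge B_1$.

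In both cases, $R$ is at most the right side of \eqref{eq:main} plus $O(\log\log P/\log P)$, uniformly over codes. This completes the converse.

\section{Achievability}\label{sec:ach}

Let $s>0$. The receiver uses only $N$ of its antennas. We need the following general position property.

\begin{lemma}\label{lem:position}
Let $e_1,\dots,e_r\in\C^m$ be linearly independent. For almost every $F\in\C^{N'\times m}$, any collection of at most $2N'$ of the vectors $Fe_1,\mathrm jFe_1,\dots,Fe_r,\mathrm jFe_r$ is linearly independent over $\mathbb R$.
\end{lemma}
\begin{Proof}
See Appendix B.
\end{Proof}

\subsection{Signaling}

Fix an integer $L$, and put $Q=P^{1/(2L)}$ and $\kappa=\log P$. A \emph{digit} is uniform on $\{1,\dots,\lfloor Q/\kappa^2\rfloor\}$. Its entropy is $\frac1{2L}\log P+o(\log P)$. A \emph{stream} in band $l\in\{0,\dots,L-1\}$ is the signal $\kappa Q^l\xi e$, where $\xi$ is a digit and $e$ is a fixed direction at the transmitter or at the jammer. Each input is a sum of streams. Its amplitude is $O(\sqrt P/\kappa)$, so the power constraints hold for large $P$.

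Each complex direction $e$ supplies two stream directions, $e$ and $\mathrm je$. We count a stream as $\frac12$. All stream counts below are therefore multiples of $\frac12$.

There are three kinds of streams.
\begin{itemize}
\item \emph{Message streams} carry independent digits of the transmitter.
\item \emph{Jamming streams}, sent by either terminal, carry further independent digits.
\item \emph{Advance streams} carry copies of jamming digits that the jammer will send, in any band, in the next channel use. Those jamming streams are called \emph{announced}.
\end{itemize}
We describe a band by a pair $(R,K)$. The band has $R$ message streams, $[K]^+$ advance streams and $[-K]^+$ announced jamming streams.

\subsection{The Three Types of Bands}

\emph{Type $r$: aligned at the receiver.} Choose a basis of $\C^N$ whose first $M_t$ vectors span the range of $\Hh_t$, and whose last $M_c$ vectors span the range of $\Hh_c$. The two ranges share $M_0=M_t+M_c-N$ dimensions. The directions at each terminal are preimages of its basis vectors, together with a basis of its null space.

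The band contains $N_e$ jamming streams. Of these, $N_e-\nu=\min\{N_e,m-M_t-M_c\}$ use null directions. The remaining $\nu$ are split into $j_t\ge0$ at the transmitter and $j_c\ge0$ at the jammer. Starting from the beginning of the basis, the transmitter places its message streams and then its $j_t$ jamming streams. Starting from the end, the jammer places its advance streams and then its $j_c$ jamming streams, with the announced ones last. We require
\begin{equation}\label{eq:typer}
\begin{gathered}
0\le R\le M_t-j_t,\qquad K\ge-j_c,\qquad [K]^++j_c\le M_c,\\
R+K+j_c\le N,\qquad R+[K]^++j_t\le N.
\end{gathered}
\end{equation}
Under $\Hh$, once the announced streams are removed, the last two conditions ensure that only jamming streams share a direction.

\emph{Type $b$: blind.} The directions are the standard basis vectors, and distinct streams use distinct stream directions. The jammer sends $\min\{N_c,N_e\}$ jamming streams, and the transmitter sends $[N_e-N_c]^+$. Note that $N_t-[N_e-N_c]^+=s-b$. We require
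\begin{equation}\label{eq:typeb}
0\le R\le s-b,\qquad-\min\{N_c,N_e\}\le K\le b,\qquad R+K+N_e\le N.
\end{equation}

\emph{Type $e$: aligned at the eavesdropper.} Choose a basis $(x_i,-y_i)$, $1\le i\le s-a-b$, of a complement of $\ker\Gh_t\times\ker\Gh_c$ in $\ker\Gh$. The vectors $\Gh_tx_i=\Gh_cy_i$ are then linearly independent.

The transmitter sends $R_0$ message streams along a basis of $\ker\Gh_t$, and $R_1$ along the directions $x_i,\mathrm jx_i$. Each of the latter is paired with a jamming stream along the corresponding direction $y_i$ or $\mathrm jy_i$. Advance streams use a basis of $\ker\Gh_c$. Here $R=R_0+R_1$, and we require
\begin{equation}\label{eq:typee}
0\le R_0\le a,\quad 0\le R_1\le s-a-b,\quad -R_1\le K\le b,\quad R_0+2R_1+K\le N.
\end{equation}

The type $r$ directions depend only on $\Hh$, and the type $e$ directions only on $\Gh$. We choose them measurably, for instance by Gaussian elimination. By Lemma \ref{lem:position} and Fubini's theorem, for almost every $(\Hh,\Gh)$, the conclusion of that lemma holds for $\Hh$ with the directions of types $b$ and $e$, and for $\Gh$ with those of types $r$ and $b$.

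If an exponent is positive, the true matrix converges to the nominal one as $P\to\infty$. If it is zero, the true matrix has a density that does not depend on $P$, and Lemma \ref{lem:position} applies to it almost surely. In either case, the corresponding real linear systems have left inverses that are bounded in probability.

\subsection{Reliability and Secrecy}

\begin{lemma}\label{lem:scheme}
Let the lowest $L_r$ bands have type $r$, the next $L_b$ type $b$, and the next $L_e$ type $e$, where $(L_r,L_b,L_e)/L\in\mathcal P$. Let the other bands be empty. Suppose that each pair $(R_l,K_l)$ satisfies the conditions of its type, and that $\sum_lK_l\ge0$. Then
\[
\liminf_{P\to\infty}\frac{C_s(P)}{\log P}\ge\frac1L\sum_lR_l.
\]
\end{lemma}
\begin{Proof}
Use blocks of channel uses $0,1,\dots,n_0$. In use $0$, only advance streams are sent. In use $n_0$, the advance streams are silent. Since $\sum_lK_l\ge0$, there are enough advance streams for all the announced digits of the next use. Any surplus streams are silent. Let $U$ and $U'$ be the collections of message digits and jamming digits in a block. Let $Y_r$ and $Y_e$ denote the outputs of the block.

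\emph{The receiver} works forward in time, and within each use from the highest band down. It first subtracts the announced streams. In band $l$, adjacent digit values are $\kappa Q^l$ apart, while all lower bands together have amplitude $O(Q^l/\kappa)$. In a band of type $b$ or $e$ there are at most $2N$ unknown digits, and their received directions are independent over $\mathbb R$. Linear inversion and rounding recover them with probability tending to one. The receiver then subtracts them, using the true matrix.

For the type $r$ bands, replacing $H(i)$ by $\Hh$ changes the remaining signal by $O(P^{-\beta_r/2}Q^{L_r}/\kappa)=o(1)$. Under $\Hh$, the null streams vanish, and each occupied direction carries one digit or the sum of two jamming digits. These integers are recovered and subtracted band by band, as before. The receiver thus obtains all message and advance digits. By Fano's inequality,
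\begin{equation}\label{eq:rel}
I(U;Y_r|\cF)\ge\frac{n_0}{L}\sum_lR_l\log P-o(\log P).
\end{equation}

\emph{The eavesdropper}, if given $U$, could recover $U'$ by working backward in time. The advance digits of each use are then already known. In a band of type $r$ or $b$, exactly $2N_e$ digits remain, and they have independent received directions. In a band of type $e$, the remaining digits are the paired jamming digits. Such bands occur only if $\beta_e>0$, and the vectors $\Gh_cy_i$ are independent. The same successive decoding therefore gives
\begin{equation}\label{eq:evedec}
I(U';Y_e|U,\cF)\ge H(U')-o(\log P).
\end{equation}

Now consider one of the uses $1,\dots,n_0$. Under $\Gh$, the signal in the type $e$ bands depends only on the sums of paired message and jamming digits. Each sum has entropy at most $\log(2Q)$. The rest of the noiseless output consists of the lower bands and of the channel error acting on the type $e$ bands. Its amplitude is
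\[
O\big(Q^{L_r+L_b}+P^{-\beta_e/2}Q^{L_r+L_b+L_e}\big)=O(Q^{L_r+L_b}).
\]
Given the sums, the output thus conveys at most $2N_e(L_r+L_b)\log Q+O(1)$ bits. In total, this use conveys at most $\log Q$ bits per jamming digit, plus $O(1)$. Use $0$ conveys at most $N_e\log P+O(1)$ bits. Hence
\[
I(U,U';Y_e|\cF)\le H(U')+N_e\log P+o(\log P).
\]
Subtracting \eqref{eq:evedec} gives $I(U;Y_e|\cF)\le N_e\log P+o(\log P)$.

Independent blocks form a memoryless wire-tap channel with finite input $U$ and outputs $(Y_r,\cF)$ and $(Y_e,\cF)$. By the wire-tap coding theorem \cite{ck}, any rate below $I(U;Y_r|\cF)-I(U;Y_e|\cF)$ per block is achievable. Use \eqref{eq:rel}, divide by $(n_0+1)\log P$, and let $P\to\infty$ and then $n_0\to\infty$.
\end{Proof}

\subsection{Choosing the Streams}

By continuity, it suffices to achieve $\min_jB_j(\theta)$ for rational $\theta\in\mathcal P$. We give the three types the fractions $\theta_r,\theta_b,\theta_e$ of the bands. For suitable $L$, the average pair $(R,K)$ of a type can be any rational convex combination of its admissible pairs.

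For each type, define three lines in the $(R,K)$ plane. Lines 1, 2 and 3 are given by setting $R$, $R+K/2$ and $R+K$, respectively, equal to the coefficient of that type in $B_1$, $B_2$ and $B_3$. We use the identities
\begin{equation}\label{eq:ident}
d=\min\{N,s-b\}=M_t-[\nu-M_c]^+,\qquad
\min\Big\{N-\frac\nu2,s\Big\}=N-\max\Big\{\frac\nu2,\nu-M_0\Big\}.
\end{equation}
They follow from $s-b=\min\{N_t,s\}$, and from the fact that $s=M_t+M_c-\nu$ when $\nu>0$, while $s\ge M_t+M_c\ge N$ when $\nu=0$.

For type $e$, set $R_0=\min\{N,a\}$ and consider the two choices
\begin{align}
R_1&=d-R_0, & K&=z+R_0-2d,\label{eq:e1}\\
R_1&=\tfrac12\big(z-\min\{N,a+b\}\big), & K&=\min\{N,a+b\}-R_0.\label{eq:e2}
\end{align}
Both satisfy $0\le R_1\le s-a-b$ and $R_0+2R_1+K=z\le N$. In \eqref{eq:e2}, $0\le K\le b$. In \eqref{eq:e1}, $K\ge-R_1$ because $z\ge d$. Also $K\le b$ there: if $d=N$ then $K\le0$, and if $d=s-b$ then we use $z\le2s-a-b$ and $R_0\le a$. So both choices satisfy \eqref{eq:typee}. The first lies on lines 1 and 2, and the second on lines 2 and 3.

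{\bf Case 1: $\nu>M_c+M_0$, or both $N_t>N$ and $N_c<N_e$.}
Either condition implies $N_c<N_e$, so $b=0$. We achieve $B_3(\theta)$ with $K=0$ in every band.

For type $e$, use \eqref{eq:e2}. For type $b$, use $R=N-N_e\le s$ if this is nonnegative, and otherwise omit these bands. For type $r$, use $R=N-\max\{\nu/2,\nu-M_0\}$ with the following split.
\begin{itemize}
\item If $\nu>M_c+M_0$, take $j_c=M_c$. Then $R=s$, $R+j_t=M_t$ and $R+j_c<N$.
\item Otherwise $M_t=N$ and $M_0=M_c$. Take $j_c=\min\{\nu/2,M_c\}$. Then $R+j_t=N$ and $j_c\le j_t\le N$.
\end{itemize}
Thus \eqref{eq:typer} holds, and Lemma \ref{lem:scheme} gives at least $B_3(\theta)$.

{\bf Case 2: all other configurations.}
Now $\nu\le M_c+M_0$, and $N_t\le N$ or $N_c\ge N_e$. For each type we give three points:
\begin{itemize}
\item $\pi_1$, on lines 1 and 2;
\item $\pi_2$, on lines 2 and 3;
\item $\pi_3$, on line 3, with $K\ge0$.
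\end{itemize}
We take $\pi_3=\pi_2$ if $\pi_2$ has $K\ge0$. Otherwise $\pi_3$ is the point of line 3 with $K=0$.

For type $e$, let $\pi_1$ be \eqref{eq:e1}, and let $\pi_2=\pi_3$ be \eqref{eq:e2}.

For type $r$, let
\[
[\nu-M_c]^+\le j_t\le\min\{\nu/2,M_0\},\qquad j_c=\nu-j_t,\qquad R=M_t-j_t,\qquad K=N-R-j_c.
\]
The interval for $j_t$ is nonempty, because $\nu\le M_c+M_0\le2M_c$. Since $j_t\le j_c\le M_c$ and $j_t\le M_0$, conditions \eqref{eq:typer} hold. All these points lie on line 2. By \eqref{eq:ident}, the smallest $j_t$ gives a point $\pi_1$ on line 1, and the largest gives a point $\pi_2$ on line 3. If $\pi_2$ has $K<0$, then $\pi_3=(N-j_c,0)$ is admissible with the same split.

For type $b$, let $\pi_1=\pi_2=(d,N-N_e-d)$. The lower bound on $K$ in \eqref{eq:typeb} reads $d+[N_e-N_c]^+\le N$. It holds because $N_t\le N$ or $N_c\ge N_e$. The upper bound holds because either $d=N$, or $d=s-b$ and $N-N_e\le s$. The points of the segment from $\pi_2$ to $\pi_3$ with $R\ge0$ are convex combinations of admissible pairs. The remaining points have $R<0$ and $K\le0$. If we need such a point, we omit the type $b$ bands instead. This decreases neither the total $R$ nor the total $K$.

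Let $\bar\pi_j$ be the sum of the points $\pi_j$ of the three types, weighted by $\theta$. If $\bar\pi_1$ has $K\ge0$, then Lemma \ref{lem:scheme} achieves $B_1(\theta)$. Otherwise the polygonal path from $\bar\pi_1$ through $\bar\pi_2$ to $\bar\pi_3$ meets $K=0$ at a rational point. On its first segment $R+K/2=B_2(\theta)$, and on its second $R+K=B_3(\theta)$. Lemma \ref{lem:scheme} then achieves $B_2(\theta)$ or $B_3(\theta)$.

In every case we achieve at least $\min_jB_j(\theta)$. This completes the proof of Theorem \ref{thm:main}.

\section{Discussion}\label{sec:disc}

Suppose that every terminal has $N$ antennas. Then $B_3(\theta)=\frac N2(\theta_r+\theta_e)$ is the smallest of the three functions, and
\[
D_s(\beta_r,\beta_e)=\frac N2\min\{1,\beta_r+\beta_e\}.
\]
Errors of order $P^{-1/4}$ on both channels therefore cost no degrees of freedom. The two precisions add because they serve different power levels. Imperfect alignment at the eavesdropper leaves a weak residue of the message. Jamming of the same low power covers this residue, and low-power jamming can be aligned at the receiver with coarse channel knowledge.

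In general, the s.d.o.f.\ is not obtained by adding the rates that the layers achieve separately. For $(N_t,N_r,N_e,N_c)=(1,2,3,5)$, we have
\[
B_1=\theta_r+\theta_b+\theta_e,\qquad B_2=\tfrac32\theta_r+\theta_e,\qquad B_3=2\theta_r-\theta_b+2\theta_e.
\]
The choice $\theta_b=\theta_r/2$ gives $D_s=\min\{1,\frac32\beta_r+\beta_e\}$. A blind band has no secure rate by itself in this example. However, each type $r$ band has room for one advance stream, and two announced streams allow a blind band to carry one message stream. The full value $D^*=1$ is thus reached at $(\beta_r,\beta_e)=(\frac23,0)$.

For exponents below one, the converse uses the independence of the errors over time. Theorem \ref{thm:main} makes no claim about an unknown error that stays fixed over the codeword. Its secrecy requirement is an average over the errors, so it also makes no claim about errors chosen adversarially.

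\section{Conclusion}\label{sec:con}

We determined the s.d.o.f.\ of the MIMO wire-tap channel with a cooperative jammer for all antenna numbers and all pairs of precision exponents, under i.i.d.\ channel errors with bounded support and density, and for almost all nominal channels. The Nafea--Yener formula is the corner of this result at which both precisions are full. Fixed unknown errors, and different precisions for the transmitter's and the jammer's links, are not addressed here.

\section*{Appendix A\\Proof of Lemma \ref{lem:level}}

Fix a value of $C$, and let $\mu$ be the conditional law of $S$. We average over $C$ at the end. The level $\ell$ is now deterministic. Any two points of the support of $\mu$ differ by $O(q)$ at each time. The constants $c_1,c_2,\dots$ do not depend on $P$, $n$ or $\mu$.

Let
\[
\phi_i(\Delta)=\Pr\big\{\|F(i)\Delta\|\le\sqrt{2N'}\,q^{\ell_i}\big\}.
\]
Two inputs $x,x'$ have the same quantized output with probability at most $\prod_i\phi_i(x'(i)-x(i))$. Jensen's inequality, applied to the average over $\cF$, gives
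\begin{equation}\label{eq:jensen}
H(\lv{FS}\ell|\cF)\ge\E\Big[-\log\sum_x\mu(x)\prod_i\phi_i\big(x(i)-S(i)\big)\Big].
\end{equation}

For $\|\Delta\|=O(q)$, put $\rho=\max\{q^{\ell_i},q^{-\alpha}\|\Delta\|\}$. Since $\tilde F(i)$ is bounded, $\phi_i(\Delta)=0$ unless $\|\hat F\Delta\|=O(\rho)$. Moreover,
\[
\phi_i(\Delta)\le c_1(q^{\ell_i}/\rho)^{2N'}.
\]
For $\alpha<1$, this holds because $\tilde F(i)e$ has a density that is bounded uniformly over unit vectors $e$. For $\alpha=1$, it holds without a density, since then $\rho=O(q^{\ell_i})$.

Let $\mathcal U_i$ be the set of numbers $\ell_i+r/\log q$, $r=0,1,\dots$, that do not exceed $\max\{\ell_i,1-\alpha\}$. The largest $u_i\in\mathcal U_i$ with $q^{u_i}\le\rho$ satisfies $\rho=O(q^{u_i})$. For $u\in\mathcal U=\prod_i\mathcal U_i$, define
\[
\mathcal B_u=\big\{\Delta:\ \|\Delta(i)\|\le c_2q^{\min\{u_i+\alpha,1\}}\ \text{and}\ \|\hat F\Delta(i)\|\le c_2q^{u_i}\ \text{for all }i\big\}.
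\]
For $c_2$ large enough, the sum in \eqref{eq:jensen} is at most
\[
c_1^n\,|\mathcal U|\,\max_{u\in\mathcal U}\ P^{-N'\sum_i(u_i-\ell_i)}\mu(S+\mathcal B_u).
\]
Let $u(S)$ be the first maximizer in a fixed ordering. It has the first property in the lemma. Since $\log|\mathcal U|=O(n\log\log P)$,
\begin{equation}\label{eq:ball}
H(\lv{FS}\ell|\cF)\ge\E\big[-\log\mu(S+\mathcal B_{u(S)})\big]+nN'\,\overline{u-\ell}\,\log P-O(n\log\log P).
\end{equation}

It remains to compare the first term with $H(\Omega|u)$. For fixed $u$, let $\Omega_u(x)$ be the value of $\Omega$ at the input $x$, and let $\mu_u$ be the law of $\Omega_u(S)$. Call two values neighbors if each of their integer coordinates differs by at most $c_3$. This relation is symmetric, and each value has at most $c_4^n$ neighbors. For $c_3$ large enough, $x-S\in\mathcal B_u$ implies that $\Omega_u(x)$ and $\Omega_u(S)$ are neighbors. Hence
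\[
\E\,\frac{\mu(S+\mathcal B_u)}{\mu_u(\Omega_u(S))}\le\sum_\omega\ \sum_{\omega'\text{ neighbor of }\omega}\mu_u(\omega')\le c_4^n.
\]
At $u=u(S)$, the same ratio therefore has expectation at most $c_4^n|\mathcal U|$. By Jensen's inequality,
\[
\E\big[-\log\mu(S+\mathcal B_{u(S)})\big]\ge\E\big[-\log\mu_{u(S)}(\Omega)\big]-O(n\log\log P).
\]
Each $\mu_u$ is a probability distribution, so the expectation on the right is at least $H(\Omega|u)$. Substituting in \eqref{eq:ball} and averaging over $C$ proves the lemma.

\section*{Appendix B\\Proof of Lemma \ref{lem:position}}

Fix one collection. Its real Gram determinant is a polynomial in the real and imaginary parts of the entries of $F$. It suffices to find one $F$ at which this polynomial is nonzero.

The vectors $Fe_i$ can be prescribed freely. For the indices $i$ that contribute both $Fe_i$ and $\mathrm jFe_i$, let the $Fe_i$ be distinct standard basis vectors. For the indices that contribute one vector, choose $Fe_i$ so that the contributed vectors are distinct members of the standard real basis of the remaining coordinates. There is enough room, because the collection has at most $2N'$ members. A union over the finitely many collections completes the proof.

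\section*{Appendix C\\Proof of Corollary \ref{cor:full}}

The case $s\le0$ is immediate, so let $s>0$. We have $D^*=\min\{d,\frac12(N+[k]^+)\}$. This is \eqref{eq:ny} when $N_r\le m$. When $N_r>m$, both expressions equal $d$, because $m+k=s+N_t\ge2d$.

On $\mathcal P$, $B_1\le d$. Each coefficient of $B_2$ is at most $\frac12(N+[k]^+)$, since $M_t-\nu\le k$, $d-N_e\le k$ and $a\le[k]^+$. Hence $D_s\le D^*$.

At $\theta=(1,0,0)$, we have $B_3\ge\min\{B_1,B_2\}$. Since $M_t-\nu=\min\{M_t,k\}$,
\[
\min_jB_j=\min\{d,\tfrac12(N+k)\}.
\]
This equals $D^*$ when $k\ge0$.

At $\theta=(0,0,1)$, we have $B_3\ge B_2$. Since $\frac12\big((2s-a-b)+a\big)\ge s-b\ge d$,
\[
\min_jB_j=\min\{d,\tfrac12(N+a)\}.
\]
This equals $D^*$ when $k\le0$ or $N_c\le N_r$, because then $a=[k]^+$.

In the third case both points give $D^*$. The function $\min_jB_j$ is concave, so it is at least $D^*$ at $(\beta_r,0,1-\beta_r)$. This point belongs to $\mathcal P$ when $\beta_r+\beta_e\ge1$.

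\end{document}
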